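# Fictitious Play and an Ascent Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We exhibit a function of the players' beliefs that never decreases along a *continuous fictitious play* process in a non-degenerate[^1] $2\times n$ game. It gives a short proof, with no division into cases, that every such process approaches equilibrium. For $n=3$ this is the theorem of Monderer and Sela, and for general $n$ it is due to Berger. The same function yields an elementary proof for the discrete time process in these games.

## 1. Introduction

Two players meet repeatedly in a finite game. Each of them keeps track of the frequencies of his opponent's past actions and responds optimally to these frequencies. This is the *fictitious play* (*FP*) process of Brown (1951), and its continuous time version is denoted by *CFP*. A game has the *FP property* (or the *CFP property*) if the frequencies approach the set of equilibria in every such process, however it starts and however ties are broken.

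Monderer and Sela (1997, Theorem 8.1) proved that non-degenerate $2\times3$ games have the *CFP* property; see also Sela (2000). They sort the games into four classes, appeal to the $2\times2$ case, and treat the hardest class by solving difference equations along cycles of pure profiles.

We give a proof that follows no cycles. Let $p$ be the frequency of the first row, and let $R$ be the amount that player 1 would gain by replacing $p$ with a best response. We construct a piecewise linear function $F(p)$, none of whose slopes is zero, and argue in three steps:

1. **Ascent:** In logarithmic time, $F-R$ increases at the rate $2R$. As it is bounded, $R$ tends to zero.
2. **Convergence of player 1:** Consequently $F(p)$ converges. As $F$ is constant on no interval, $p$ converges.
3. **Optimality of player 2:** From some time on, player 2 uses only best responses to the limit of $p$.

The number of columns plays no role. The complete proof consists of Lemma 4.1 and Theorem 5.1, and it uses only calculus in one variable. Section 6, which is not needed for the main theorem, treats discrete time.

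Convergence is classical for zero-sum games (Robinson (1951)), for $2\times2$ games with a suitable tie-breaking rule (Miyasawa (1961)), and for games with identical interests (Monderer and Shapley (1996)). It can fail in $3\times3$ games (Shapley (1964)) and in degenerate $2\times2$ games (Monderer and Sela (1996)). The closest work to ours is Berger (2005), who established convergence in non-degenerate $2\times n$ games, in both continuous and discrete time. He projects the process to a plane and studies the projected orbits geometrically. Liang, Mohammadi and Zhang (2026), in a study of nonlinear fictitious play, give another geometric proof under an additional assumption on the crossings of player 2's payoff functions.

Thus the convergence results are known, and our contribution is the proof. The two coordinates that we use are essentially those of Berger's projection. Differentiating the regret along the process is the method of Hofbauer (1994) and Harris (1998) for zero-sum games, and $F$ plays a part similar to that of the potential in Monderer and Shapley (1996). The deduction that $R$ tends to zero is the lemma of Barbălat (1959), whose short proof we include. To our knowledge the function $F-R$ is new in this problem. It replaces the whole analysis of the planar orbits.

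## 2. Notation

Let $G=(a_{ij},b_{ij})$ be a $2\times n$ game, in which player 1 chooses the row. A mixed strategy of player 1 is the probability $p\in[0,1]$ of the first row, so his pure strategies are identified with $1$ and $0$. A mixed strategy of player 2 is a probability vector $q$, and $e_j$ denotes the vector concentrated on column $j$. Put

$$d_j=a_{1j}-a_{2j},\qquad D=\max_j|d_j|,\qquad g=\sum_j d_jq_j .$$

Thus $g$ is the advantage of the first row over the second against $q$.

The game is *non-degenerate* if $a_{1j}\ne a_{2j}$ for every $j$, and $b_{ij}\neq b_{ik}$ for every $i$ and all $j\ne k$. We assume this throughout, but we use only two consequences:

(N1) $d_j\neq0$ for every $j$.

(N2) The affine functions $p\mapsto pb_{1j}+(1-p)b_{2j}$, $1\le j\le n$, are distinct.

The *regret* of player 1 at $(p,q)$ is

$$R=\max\{g,0\}-pg .$$

It is continuous, it satisfies $0\le R\le|g|\le D$, and it vanishes exactly when $p$ is a best response to $q$. Moreover,

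$$R=(x-p)g\quad\text{for every best response $x$ to $q$.}\tag{2.1}$$

Let $I_j$ be the set of all $p$ to which column $j$ is a best response. It is a closed interval, possibly empty or a single point. These intervals cover $[0,1]$, and by (N2) any two of them share at most one point. Hence there is a unique continuous piecewise linear function $F$ on $[0,1]$ such that $F(0)=0$ and

$$F(p')-F(p)=d_j(p'-p)\quad\text{for all } p,p'\in I_j .\tag{2.2}$$

By (N1), $F$ is not constant on any interval of positive length. Finally, define

$$W=F(p)-R .$$

This is a bounded Lipschitz function of $(p,g)\in[0,1]\times[-D,D]$.

## 3. Continuous Fictitious Play (CFP)

We use the definition of Monderer and Sela (1997). Let $(x(t),y(t))$, $t\ge0$, be a right continuous path of pure profiles with finitely many jumps in each bounded interval. Here $x(t)\in\{0,1\}$ and $y(t)$ is a column. The associated beliefs are

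$$p(t)=\frac1t\int_0^t x(s)\,ds,\qquad q(t)=\frac1t\int_0^t e_{y(s)}\,ds .$$

The path is a *CFP process* if there is $t_1>0$ such that, for all $t\ge t_1$, $x(t)$ is a best response to $q(t)$ and $y(t)$ is a best response to $p(t)$. Play before $t_1$ is arbitrary, so the initial beliefs are arbitrary. The process *approaches equilibrium* if the distance from $(p(t),q(t))$ to the set of equilibria tends to zero.

From now on we measure continuous time by $\tau=\log t\ge\log t_1$, and a dot denotes $d/d\tau$. The beliefs are continuous, and between jumps they satisfy

$$\dot p=x-p,\qquad \dot g=d_y-g .\tag{3.1}$$

## 4. The Ascent Principle

**Lemma 4.1 (The Ascent Principle):** Along every *CFP* process in a non-degenerate $2\times n$ game, $\dot W=2R$ and $|\dot R|\le 3D$ between jumps.

**Proof:** Consider a time interval on which $(x,y)$ is constant. On this interval $R=(x-p)g$ by (2.1), so (3.1) gives

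$$\dot R=(x-p)(d_y-g)-(x-p)g=d_y\,\dot p-2R .$$

In particular $|\dot R|\le3D$. Since $p$ stays in $I_y$, (2.2) shows that $d_y\,\dot p$ is the derivative of $F(p)$. Therefore $\dot W=2R$. ■

The functions $W$ and $R$ are continuous in time, and the jumps do not accumulate. So along the entire process $R$ is Lipschitz with constant $3D$, and

$$W(\tau')-W(\tau)=2\int_\tau^{\tau'}R\,d\sigma\qquad(\tau\le\tau').\tag{4.1}$$

**Example 4.2:** The hardest class in Monderer and Sela (1997) is represented by

$$G=\begin{bmatrix}(a,-w)&(b,0)&(0,z)\\(0,u)&(0,0)&(1,-1)\end{bmatrix},\qquad a,b,u,w,z>0,\quad w>uz .$$

Here $F$ has the successive slopes $a$, $b$, $-1$, with breaks at $u/(u+w)$ and $1/(1+z)$. Play may run through a cycle of six profiles or a cycle of four. Equation (4.1) holds in both, so there is no need to find out which occurs.

## 5. 2×n Games

**Theorem 5.1:** Every non-degenerate $2\times n$ game has the *CFP* property. Moreover, $p$ converges in every *CFP* process in such a game.

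**Proof:**

*Step 1: $W$ converges and $R\to0$.* By (4.1), $W$ is non-decreasing. It is bounded, so it converges. If $R(\tau)\ge\varepsilon>0$, then $R\ge\varepsilon/2$ during the next $\varepsilon/(6D)$ units of time, and by (4.1) $W$ gains at least $\varepsilon^2/(6D)$. Since $W$ converges, this is impossible for large $\tau$. Hence $R\to0$.

*Step 2: $p$ converges.* By Step 1, $F(p)=W+R$ tends to a limit $c$. Every number between $\liminf p$ and $\limsup p$ is a limit point of $p$, so $F=c$ on that interval. As $F$ is not constant on any interval of positive length, $p$ converges to some $p^*$.

*Step 3: Every limit point of the beliefs is an equilibrium.* Let $(p^*,q^*)$ be a limit point. Since $R\to0$, $p^*$ is a best response to $q^*$. Suppose that column $j$ is not a best response to $p^*$. As $I_j$ is closed, $p\notin I_j$ from some time on. Column $j$ is never played after that time, so $q^*_j=0$. Thus $q^*$ is a best response to $p^*$.

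The beliefs lie in a compact set, so Step 3 implies that they approach the set of equilibria. ■

Taking $n=3$ gives the theorem of Monderer and Sela.

**Corollary 5.2:** Every non-degenerate $2\times3$ game has the *CFP* property.

**Remark 5.3:** Theorem 5.1 remains true if mixed actions and accumulating jumps are allowed. Suppose that $(p,q)$ is Lipschitz in $\tau$ and that, almost everywhere, $\dot p=x-p$ and $\dot q=y-q$, where $x$ and $y$ are mixed best responses. Write $d_y=\sum_j d_jy_j$.

A Lipschitz function has derivative zero almost everywhere on each of its level sets. Apply this at the times when $g=0$, and at the times when $p$ is an endpoint of some $I_j$. It follows that, almost everywhere, $\max\{g,0\}$ has derivative $x\dot g$ and $F(p)$ has derivative $d_y\dot p$. Hence $\dot R=(x-p)\dot g-g\dot p=d_y\dot p-2R$ almost everywhere. This gives (4.1) and the Lipschitz bound on $R$, and the three steps apply unchanged.

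## 6. Discrete Fictitious Play

A *FP process* starts from arbitrary beliefs at an integer time $t_1\geq1$ and satisfies

$$p_{t+1}=p_t+\frac{x_t-p_t}{t+1},\qquad q_{t+1}=q_t+\frac{e_{y_t}-q_t}{t+1},$$

where $x_t$ and $y_t$ are any pure best responses to $q_t$ and $p_t$, respectively. One step changes each of $p,g,R,W$ by $O(1/t)$. The constants in the $O$ notation depend only on the game.

The function $W$ may now decrease when a player changes his action, so we count these changes. Let $E$ be the finite set of endpoints of the intervals $I_j$. On each component of $[0,1]\setminus E$, the best response of player 2 is unique and constant. Call a time $t$ *$\delta$-regular* if $|g_t|\ge\delta$ or $\operatorname{dist}(p_t,E)\ge\delta$.

**Lemma 6.1:** Consider a *FP* process in a non-degenerate $2\times n$ game. For every $\delta>0$ there are $\eta\in(0,1)$ and $C>0$ such that, if $t$ is $\delta$-regular and $t\le u\le(1+\eta)t$, then

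$$W_u-W_t\ \ge\ \sum_{s=t}^{u-1}\frac{2R_s}{s+1}-\frac Ct .\tag{6.1}$$

**Proof:** Call $s$ a *switch* if $(x_{s+1},y_{s+1})\ne(x_s,y_s)$, and put $h=1/(s+1)$. If $s$ is not a switch, then (2.1) and (2.2) give

$$R_{s+1}=(1-h)(x_s-p_s)\big((1-h)g_s+hd_{y_s}\big),\qquad F(p_{s+1})-F(p_s)=hd_{y_s}(x_s-p_s).$$

Consequently

$$W_{s+1}-W_s=2hR_s+h^2\big(d_{y_s}(x_s-p_s)-R_s\big)=2hR_s+O(1/s^2).$$

At a switch we still have $W_{s+1}-W_s=2hR_s+O(1/s)$. So (6.1) follows if there are at most $2|E|$ switches $s$ with $t\le s<u$. Choose $\eta$ so small that $p$ and $g$ move by less than $\delta$ between the times $t$ and $(1+\eta)t$.

Suppose first that $|g_t|\ge\delta$. Then $x_s$ has a constant value $x$ for $t\le s\le u$. If $p_t=x$, then $p_s=x$ and $R_s=0$ throughout, so $W$ is constant and (6.1) is immediate. Otherwise $p_s$ is strictly monotone. A switch at $s$ requires a point of $E$ in the closed interval between $p_s$ and $p_{s+1}$, and each point of $E$ lies in at most two of these intervals.

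Suppose next that $\operatorname{dist}(p_t,E)\ge\delta$. Then $y_s$ has a constant value $j$ for $t\le s\le u$, so $g_s$ is either strictly monotone or identically equal to $d_j\neq0$. A switch at $s$ requires $0$ to lie in the closed interval between $g_s$ and $g_{s+1}$. This happens at most twice. ■

**Theorem 6.2:** Every non-degenerate $2\times n$ game has the *FP* property.

**Proof:** We first show that $W_t$ converges. If it does not, choose $\alpha<\beta$ strictly between $\liminf W_t$ and $\limsup W_t$ such that $[\alpha,\beta]$ misses the finite set $F(E)$. Since $W=F(p)$ when $g=0$, the compact set of points $(p,g)$ with $\alpha\le W\le\beta$ misses $E\times\{0\}$. Hence, for some $\delta>0$, every time $t$ with $W_t\in[\alpha,\beta]$ is $\delta$-regular. Take $\eta$ and $C$ from Lemma 6.1.

The increments of $W$ tend to zero. So there are arbitrarily late times $t<u$ such that $W$ stays in $[\alpha,\beta]$ from $t$ to $u$ and $W_t-W_u\ge(\beta-\alpha)/2$. Divide $[t,u]$ at the times $r_0=t$, $r_{k+1}=\min\{u,\lfloor(1+\eta)r_k\rfloor\}$. If $t\ge2/\eta$, then $r_k\ge(1+\eta/2)^kt$ as long as $r_k<u$. Adding (6.1) over the pieces gives

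$$W_t-W_u\le\frac Ct\sum_{k\ge0}(1+\eta/2)^{-k},$$

which is a contradiction for large $t$. Thus $W_t$ converges.

Next suppose that $R_t\ge\varepsilon>0$ for infinitely many $t$. These times are $\varepsilon$-regular, because $R\le|g|$. Apply Lemma 6.1 with $\delta=\varepsilon$, decreasing $\eta$ if necessary so that $R_s\ge\varepsilon/2$ for every such $t$ and all $t\le s\le(1+\eta)t$. Along these times,

$$W_{\lfloor(1+\eta)t\rfloor}-W_t\ge\varepsilon\log(1+\eta)-o(1),$$

which contradicts the convergence of $W_t$. Hence $R_t\to0$.

This establishes Step 1 of the proof of Theorem 5.1 for the discrete process. Since $p_{t+1}-p_t\to0$, every number between $\liminf p_t$ and $\limsup p_t$ is a limit point of $p_t$. Steps 2 and 3 therefore apply as written. ■

[^1]: Non-degeneracy is meant in the sense of Monderer and Sela (1997): against a pure strategy of the opponent, no player is indifferent between two of his own pure strategies.
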